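\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\OPTc}{\operatorname{OPT}_{\mathrm{cl}}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\bal}{\operatorname{bal}}
\title{Binary Search Trees with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-adjusting binary search trees on $n$ keys when searches may
wait. A schedule pays for the nodes it touches and for the delay of its
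requests. The offline optimum chooses both its rotations and its service
times. Computation outside the tree is free, and ratio $c$ means cost at
most $c(\OPT+n)$.

For request-specific additive delay functions that are revealed on
arrival and tend to infinity, including hard deadlines, we give a
deterministic $O((\log\log n)^3)$-competitive algorithm. Advance knowledge
is essential. If a deadline is revealed only when it is reached, every
algorithm, even a randomized one, has ratio $\Omega(\log n/\log\log n)$.
Self-adjusting lists have constant ratios under the same restriction.

For per-key maximum delay, with one continuous superadditive penalty
shared by all keys, the optimal deterministic ratio is within a constant
factor of the optimal ratio without delay. A constant ratio in this model
is therefore equivalent to the existence of a dynamically optimal search
tree.
\end{abstract}

\section{Introduction}
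A binary search tree (BST) stores ordered keys so that each can be reached
from the root. Rotations can lift useful keys and make later searches
cheaper. The dynamic optimality problem asks whether an online tree can
stay within a constant factor of the best offline tree \cite{splay}. Tango
trees come within a factor $O(\log\log n)$ \cite{tango}. In both
statements, searches are answered in the order in which they arrive.

If searches may wait, their order becomes part of the solution. Suppose
all $n$ keys are requested in bit-reversal order. Answering each on arrival
costs $\Omega(n\log n)$ in any BST \cite{wilber}, while one traversal after
the last arrival costs $n$. Against a comparator that may wait, even a
dynamically optimal tree can thus lose a logarithmic factor.

For self-adjusting lists this difficulty has been overcome. Azar,
Lewkowicz, and Vainstein obtain constant ratios with deadlines and additive
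delays \cite{alv}. Lu, Ren, and Liu obtain factor $5$ for per-page maximum
delay, and factor $3$ for deadlines, by separating the comparison of list
orders from the accounting of time \cite{lrl}. We ask how far such a
separation extends to search trees, and call the resulting problem
\emph{BST with delay}. The answer depends on what is known about future
waiting costs.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A $\operatorname{poly}(\log\log n)$ guarantee for known
delays.} Suppose each request reveals, on arrival, a nondecreasing delay
function tending to infinity, and delays are summed. We give a
deterministic $O((\log\log n)^3)$-competitive algorithm
(Theorem~\ref{thm:main}). We know of no earlier $o(\log n)$ ratio, even
for deadlines.
\item \textbf{A nearly tight lower bound for hidden deadlines.} Every
randomized algorithm that learns deadlines only when they are reached has
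ratio $\Omega(\log n/\log\log n)$, and a static tree achieves $O(\log n)$
(Theorem~\ref{thm:lower}). So dynamic optimality fails in this setting,
although its analogue for lists holds \cite{alv,lrl}.
\item \textbf{An equivalence for per-key maximum delay.} Under the waiting
cost of \cite{lrl}, with one superadditive penalty for all keys, any
$c$-competitive classical BST yields an $O(c)$-competitive algorithm. The
converse holds for deterministic algorithms (Theorem~\ref{thm:max}).
\end{itemize}

\subsection{Our techniques: separating the tree from the timetable}
\paragraph{Why the list argument does not carry over.}
The coupling of \cite{lrl} holds for move-to-front with arbitrary service
times, so a list algorithm can simply wait for a deadline. Our lower bound
excludes this for trees. Some requests must be served early, and the
algorithm must decide which. We build a scheduler that makes these
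decisions and passes its output to an unmodified Tango tree.

\paragraph{Why the optimum can be tracked online.}
Wilber's alternation bound counts the direction changes of switches in a
fixed reference tree. A search needs all switches on its path to point
toward it at once. We relax this so that each switch need only point
correctly at some time while the request waits. A simple online process,
the \emph{guide}, solves the relaxation. The cost of a real batch is then
governed by the switches that the guide currently points away from it.

\paragraph{Why investments stop quickly.}
As in multi-level aggregation, a payment for an edge is reinvested in
urgent requests below that edge. This normally loses the depth of the
tree, here $\log n$. We reinvest only in the lower part of a request's
remaining path, and serve the request once a constant fraction of the path
is funded. Each reinvestment then moves to a smaller distance scale, and
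there are only $O(\log\log n)$ scales. Distances change as the guide moves,
but a substantial change at scale $2^j$ takes $\Omega(2^j)$ moves.

\paragraph{Why one common clock is easier.}
With a common penalty we serve all pending keys at regular times. In the
geometric view of BSTs, a waiting interval is a vertical segment.
Exchanging the two axes turns it into a range scan. We show that range
scans can be added to any execution at constant cost per scanned key, after
a constant-factor slowdown.

\subsection{What the guarantees compare}
The comparator in Table~\ref{tab:results} knows the whole input and may
restructure its tree at any time. We charge touched nodes and delay. We
make no claim about the time or memory needed to compute a schedule.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{@{}p{.42\linewidth}X@{}}
\toprule
Setting & Competitive ratio\\
\midrule
Additive delays or deadlines, known on arrival & Deterministic
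$O((\log\log n)^3)$.\\
Deadlines known only when reached & Randomized
$\Omega(\log n/\log\log n)$; deterministic $O(\log n)$.\\
Per-key maximum delay, common superadditive penalty & The classical
deterministic ratio, up to a constant factor; hence $O(\log\log n)$.\\
\bottomrule
\end{tabularx}
\caption{Results for BST with delay.}\label{tab:results}
\end{table}

\subsection{Related work and model distinctions}
\paragraph{Lists with waiting.}
Three service rules have been studied. One scan may serve a whole prefix
\cite{alv}, one access may serve all requests for a page \cite{lrl}, or
every request may need its own access \cite{als}. For trees the first two
rules are equivalent up to a constant factor (Section~\ref{sec:model}).
We do not treat the third.

\paragraph{Search trees without waiting.}
We use Wilber's bound \cite{wilber}, Tango trees \cite{tango}, and the
geometric view \cite{geometry} as black boxes. Recent work proves ratio
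$O(\log\log n)$ for Greedy \cite{greedy} and $\tilde O(\log\log n)$ for
splay trees \cite{chmel}. These results concern a prescribed access order.
Our range-scan construction stores paths as deques inside a BST, a device
used by Demaine, Iacono, Langerman, and \"Ozkan to simulate several fingers
\cite{combining}.

\paragraph{Multi-level aggregation.}
In this problem a service buys a rooted subtree of a fixed weighted tree
\cite{mla}. For depth $D$, ratio $O(D)$ is known for deadlines \cite{bfnt}
and for general delays \cite{ackpz}, the latter improving $O(D^2)$
\cite{at}. From \cite{bfnt,at,ackpz} we take recursive investment in
earliest-deadline order, and the idea of passing a charge back to an
earlier investment. The rounding in Lemma~\ref{lem:visits} follows the
level-by-level approach to offline aggregation with deadlines \cite{mla}.
Replacing a delay function by deadlines with penalties is also standard;
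see \cite{alv}. Our setting needs two further things: a loss far below the
depth, and tolerance for edge costs that change while requests wait.

\paragraph{Organization.}
Sections~\ref{sec:model}--\ref{sec:limits} present the model, algorithms,
and statements. Sections~\ref{sec:proof-main}--\ref{sec:proof-lower}
contain the proofs.

\section{The Model and Its Two Waiting Costs}\label{sec:model}
The keys are $1,\dots,n$, where $n\ge4$, and logarithms are binary. A
\emph{top subtree} is a connected set of nodes containing the root. An
\emph{operation} touches a top subtree $Q$, pays $|Q|$, and rearranges $Q$
into any BST on the same keys. The subtrees hanging from $Q$ are reattached
unchanged. The operation takes no time and serves every pending request for
a key in $Q$.

Consecutive operations can be merged into one on the union of their sets.
Conversely, an operation on $Q$ can be refined, at total cost at most
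$4|Q|$, so that the keys of $Q$ reach the root one by one in increasing
order. To do so, arrange $Q$ as a right path, rotate at the root $|Q|-1$
times, and then form the desired final shape. Requiring one access per key
would therefore change only constants.

An input is a finite sequence of requests. Request $k$ names a key and
arrives at time $a_k$, with $0\le a_1\le a_2\le\cdots$. Arrivals precede
operations at the same time. An online algorithm must serve every request
without being told when the input ends.

\paragraph{Additive delay.}
Request $k$ has a function $f_k:[a_k,\infty)\to[0,\infty]$ that is
nondecreasing and left-continuous, vanishes at $a_k$, and tends to
infinity. Serving it at time $t$ costs $f_k(t)$. A \emph{deadline} $d$ is
the function equal to $0$ up to $d$ and $\infty$ afterward. A
\emph{clairvoyant} algorithm learns $f_k$ at time $a_k$. A
\emph{non-clairvoyant} algorithm learns a deadline only when it is reached.

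\paragraph{Per-key maximum delay.}
Following \cite{lrl}, an \emph{episode} of a key begins when a request
arrives while none is pending there, and ends when the key is next touched.
An episode of length $\ell$ costs $f(\ell)$. We assume that $f$ is known
and common to all keys, and that it is finite, continuous, nondecreasing,
unbounded, and superadditive, with $f(0)=0$. The basic case is
$f(\ell)=\ell$.

\paragraph{Benchmarks.}
For a schedule $O$, let $C_O$ be its operation cost and $D_O$ its delay
cost. Let $\OPT$ be the infimum of $C_O+D_O$. An algorithm is
$c$-competitive if $\ALG\le c(\OPT+n)$ on every input. One operation of
cost $n$ reaches any tree, so the initial tree is immaterial.

In the \emph{classical} problem, the entries of a key sequence $Y$ must be
touched in order by distinct operations. An online algorithm sees each
entry after serving the previous one. We write $\OPTc(Y)$ for the optimum
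and define competitiveness in the same way.

\paragraph{Three classical facts.}
Let $h=\lceil\log n\rceil$. The \emph{reference tree} $R$ is the complete
binary tree with $2^h$ leaves, whose first $n$ leaves are the keys in
order. For an internal node $v$, restrict $Y$ to the keys below $v$. An
\emph{alternation at $v$} is a consecutive pair of this subsequence lying
below different children. Let $\Alt(Y)$ count alternations over all $v$.

\begin{fact}[Wilber \cite{wilber}]\label{fact:wilber}
$\Alt(Y)=O(\OPTc(Y)+n)$.
\end{fact}

\begin{fact}[Tango \cite{tango}]\label{fact:tango}
A deterministic online BST serves every sequence $Y$ at cost
$O((|Y|+\Alt(Y)+n)\log\log n)$.
\end{fact}

Tango stores a key at every node of $R$, so the form above needs dummy
keys. To remove them, partition the enlarged key set into intervals with
one real key each. Keep the BST on these intervals that is heap-ordered by
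the depth of their shallowest members. An operation on $Q$ then induces an
operation on the intervals meeting $Q$.

A finite set of grid points is \emph{satisfied} if, for any two of its
points in different rows and columns, the closed rectangle they span
contains a third.

\begin{fact}[Geometric view \cite{geometry}]\label{fact:geometry}
Sets $Q_1,\dots,Q_r$ are the touched sets of a sequence of operations from
some initial tree if and only if $\{(x,i):x\in Q_i\}$ is satisfied. An
empty set stands for no operation.
\end{fact}

\section{Choosing When to Search}\label{sec:algorithm}
This section treats additive delay. The algorithm cuts delay functions into
slices, runs the guide on them, and uses the guide's state to form batches.

\subsection{Slices and rounds}
Put $H=h+1$ and $w_k=1/(k(k+1))$. Request $k$ has $H/w_k$ \emph{slices},
each of weight $w_k$. Its $i$th slice expires at time
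\[
 \sup\{t\ge a_k:f_k(t)<iw_k\}.
\]
Let $m_k(t)$ be the weight of its slices that expire strictly before $t$.
By monotonicity and left-continuity, $f_k\ge iw_k$ after the $i$th expiry
and $f_k\le iw_k$ up to and including it. Hence
\begin{equation}\label{eq:slices}
 m_k(t)\le f_k(t),\qquad\text{and}\qquad
 f_k(t)\le m_k(t)+w_k\ \text{ up to the last expiry.}
\end{equation}

Order all arrivals and expiries by time. At equal times put arrivals first,
and order expiries by $(k,i)$. Each event forms one \emph{round}. For a
slice $q$, write $x_q$ for its key and $d_q$ for its expiry round. Its
\emph{window} $W(q)$ consists of the rounds from its request's arrival
through $d_q$. A clairvoyant algorithm knows the expiry order of all slices
that have arrived. In an expiry round the guide acts first and the
scheduler second. Neither acts in an arrival round.

\subsection{The guide}
Attach one \emph{terminal} edge below each leaf of $R$. Let $P(x)$ be the
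path of $H$ edges from the root through the terminal edge of $x$. Each
internal node of $R$ has one \emph{open} and one \emph{closed} child edge,
initially arbitrary. Terminal edges are always closed.

The guide may \emph{activate} a closed edge. For a nonterminal edge this
opens it and closes its sibling, which we call a \emph{flip} at their upper
endpoint. Activating a terminal edge leaves it closed. An edge is
\emph{available} in a round if it is activated in that round or is open
after the guide's step.

Every edge has a guide counter, initially zero. When a slice $q$ expires,
whether or not its request has been served, the guide considers the edges
of $P(x_q)$ that were available in no earlier round of $W(q)$. It pours the
weight of $q$ into their counters, one edge after another, until the weight
or the edges run out. When a counter reaches one, the guide resets it,
activates the edge, and proceeds to the next edge.

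Call $q$ \emph{covered} if every edge of $P(x_q)$ is available in some
round of $W(q)$. An uncovered slice has poured all its weight. The guide
does not depend on the scheduler and performs no tree operations.

\subsection{The scheduler}
For a closed edge $e\in P(x)$, its current \emph{rank} is
\[
 \rho(e,x)=\#\{\text{closed edges of $P(x)$ at or below $e$}\}.
\]
Only the terminal edge has rank one.

Each closed edge has an account $\acc(e)\in[0,1]$, separate from its guide
counter and initially zero. The edge is \emph{full} if $\acc(e)=1$.
\emph{Whenever the guide closes an edge, its account is set to one.}
Each slice has a balance $\bal(q)$, initially its weight, which the guide
does not affect.

The scheduler regards a request as pending from its arrival until its key
is put in a batch. An incidental earlier touch can only lower the true
delay. A slice is \emph{live} if its request is pending and its balance is
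positive.

For a closed edge $e$ and an integer $j\ge1$, a pair $(q,g)$ is a
\emph{candidate for $(e,j)$} if
\begin{enumerate}
\item $q$ is live, $e\in P(x_q)$, and $\rho(e,x_q)\le2^{j+1}$; and
\item $g$ is a closed edge of $P(x_q)$ strictly below $e$, $g$ is not full,
and $\rho(g,x_q)\le2^{j-1}$.
\end{enumerate}

\begin{algorithm}[htbp]
\caption{The scheduler}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Expire}{$q$}\Comment{run if the request of $q$ is pending}
 \While{$\bal(q)>0$ and some closed $e\in P(x_q)$ is not full}
  \State \Call{Pay}{$q,e,\infty$}\Comment{a \emph{direct} payment}
 \EndWhile
 \If{all closed edges of $P(x_q)$ are full, or $q$ is its request's last slice}
  \State \Call{Serve}{$x_q$}
 \EndIf
\EndProcedure
\Procedure{Pay}{$q,e,\mu$}
 \State $\varepsilon\gets\min\{\mu,\bal(q),1-\acc(e)\}$
 \State Move $\varepsilon$ from $\bal(q)$ to $\acc(e)$.
 \State $j\gets\lceil\log\rho(e,x_q)\rceil$\Comment{the payment's \emph{level}}
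 \If{$j\ge1$} \Call{Invest}{$e,j,\varepsilon$}\EndIf
 \State \Return $\varepsilon$
\EndProcedure
\Procedure{Invest}{$e,j,\mu$}
 \While{$\mu>0$ and $(e,j)$ has a candidate}
  \State Choose a candidate $(q,g)$ whose slice expires first.
  \State $\mu\gets\mu-{}$\Call{Pay}{$q,g,\mu$}
 \EndWhile
\EndProcedure
\Procedure{Serve}{$x$}
 \State $B\gets\{x\}$; $S\gets$ the closed edges of $P(x)$
 \While{some pending key $y\notin B$ has at least $1/5$ of the closed edges of $P(y)\setminus S$ full}
  \State Add $y$ to $B$ and the closed edges of $P(y)$ to $S$.
 \EndWhile
 \State Access the batch $B$ in increasing order; set $\acc(e)\gets0$ for all $e\in S$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the rule. We say that a service \emph{buys}
the edges in its final set $S$. The payments made by the loop of an
\textsc{Invest} call are the \emph{children} of the payment that started
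the call. A child has smaller level than its parent. Each iteration of a
payment loop exhausts a budget or a balance, or fills an account. Hence
every round terminates.

\begin{theorem}[Known additive delays]\label{thm:main}
On every input with additive delay, the clairvoyant
Algorithm~\ref{alg:main} serves all requests. Its access sequence $Y$ and
delay $D_A$ satisfy
\[
 |Y|+\Alt(Y)+D_A=O\big((\log\log n)^2(\OPT+n)\big).
\]
Executing $Y$ on a Tango tree is deterministic and
$O((\log\log n)^3)$-competitive.
\end{theorem}

\section{Comparing Different Timetables}\label{sec:comparison}
Let $G$ be the total weight poured by the guide and $F$ its number of
activations. Both $F$ and the weight of uncovered slices are at most $G$.
The optimum enters the analysis only through the following bound.

\begin{lemma}[Cost of the guide]\label{lem:guide}
$G=O(\OPT+n)$.
\end{lemma}

The edges of a covered slice may be available in different rounds. For the
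analysis we align these rounds, using few visits to closed edges.

\begin{lemma}[Nested visits]\label{lem:visits}
There are sets of rounds $Z_e$, one for each edge, such that:
\begin{enumerate}
\item $Z_g\subseteq Z_e$ whenever $g$ is below $e$;
\item $Z_e\cap W(q)\ne\varnothing$ for every covered $q$ and every
$e\in P(x_q)$;
\item at most $5F$ pairs $(e,z)$ have $z\in Z_e$ with $e$ closed after the
guide's step in round $z$.
\end{enumerate}
\end{lemma}

A payment from $q$ to $e$ in round $t$ is \emph{safe} if
$Z_e\cap(t,d_q]=\varnothing$. Direct payments are safe because $t=d_q$.
We will show that, with a bounded total of exceptions, every safe payment
creates the same amount of safe children. The direct payments are then
bounded by those exceptions. Put $J=\lceil\log H\rceil=O(\log\log n)$, so
that levels lie in $\{0,\dots,J\}$.

\begin{proposition}[Direct payments]\label{prop:direct}
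The total amount $\Pi_0$ of direct payments is at most
$G+(J+1)(14F+O(n))$.
\end{proposition}

\section{Per-Key Maximum Delay}\label{sec:max}
Choose $\tau>0$ with $f(\tau)=1$. At time $i\tau$, for $i=0,1,\dots$, the
\emph{periodic rule} takes the keys requested during $((i-1)\tau,i\tau]$
and passes them in increasing order to a classical online BST.

\begin{theorem}[Equivalence with the classical problem]\label{thm:max}
Fix a common penalty $f$ as in Section~\ref{sec:model}, and let $c\ge1$.
With a $c$-competitive classical BST, the periodic rule is
$O(c)$-competitive for per-key maximum delay; the hidden constant is
absolute. Conversely, a deterministic $c$-competitive algorithm for this
model yields a deterministic $c$-competitive classical BST.
\end{theorem}

This reduction cannot pass through $\Alt$, because it must preserve the
true optimum up to a constant. It uses the following simulation instead.

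\begin{lemma}[Adding range scans]\label{lem:scan}
Let $Q_1,\dots,Q_r$ be the touched sets of a sequence of operations on any
number of keys. Let $I_i$ be a union of key intervals, each with its least
key in $Q_i$. From a suitable initial tree there are $r$ operations, the
$i$th touching all of $Q_i\cup I_i$, of total cost
$O(\sum_i|Q_i|+\sum_i|I_i|)$.
\end{lemma}

\section{Limits Without Advance Knowledge}\label{sec:limits}
Algorithm~\ref{alg:main} relies on the order of future expiries. Without
information about the future, self-adjustment gains at most a factor
$O(\log\log n)$ over a static tree in competitive ratio.

\begin{theorem}[Hidden deadlines]\label{thm:lower}
Every randomized non-clairvoyant algorithm for deadlines has competitive
ratio $\Omega(\log n/\log\log n)$ against an oblivious adversary. This
holds with any additive term depending only on $n$. A deterministic
non-clairvoyant algorithm has ratio $O(\log n)$.
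\end{theorem}

\paragraph{What remains open.}
We do not close the $\log\log n$ gap in Theorem~\ref{thm:lower}. We also
have no superconstant lower bound for clairvoyant algorithms. The three
factors in Theorem~\ref{thm:main} come from
Proposition~\ref{prop:direct}, the depth of reinvestment, and Tango. It is
open whether a constant-loss reduction such as Theorem~\ref{thm:max} holds
for known deadlines.

\section{The online comparison}\label{sec:proof-main}
\subsection{The guide and its visits}
\begin{proof}[Proof of Lemma~\ref{lem:guide}]
Fix a schedule $O$ of finite cost. Place its operations at each timestamp
after that timestamp's arrival rounds and before its expiry rounds. Say
that $O$ \emph{misses} a slice if it does not touch the slice's key between
its arrival and expiry. By \eqref{eq:slices}, missed slices have total
weight at most $D_O$. Let $X$ list the keys touched by $O$, in increasing
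order within each operation. Refining operations gives $\OPTc(X)\le4C_O$,
so Fact~\ref{fact:wilber} gives $\Alt(X)=O(C_O+n)$.

Each activation of an edge $e$ ends a \emph{period} of $e$. The period
begins when the guide last closed $e$ or, for a terminal edge, last
activated it. If there is no such event, it begins at the start of the
input. During the period, the counter of $e$ receives weight exactly one.
Every contributing slice expires in the period. It also arrives in the
period, since $e$ was not available earlier in its window.

Call the period \emph{met} if $O$ touches a key $x$ with $e\in P(x)$ during
it. All contributors to an unmet period are missed. There are therefore at
most $D_O$ unmet periods in total. There are at most $C_O$ met periods of
terminal edges.

At an internal node $v$, the periods of the two child edges follow one
another alternately. Suppose there are $p_v$ of them, of which $u_v$ are
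unmet. Choose one qualifying touch in each met period. At least
$p_v-1-2u_v$ consecutive pairs of periods are both met, and each such pair
forces an alternation of $X$ at $v$ between its two chosen touches. Thus
\[
 F\le C_O+\Alt(X)+2D_O+O(n).
\]
Finally, less than one unit remains in each of the $O(n)$ counters, so
$G\le F+O(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Define the sets from the root downward. For an edge $e$, let $Z$ be the set
of its parent edge, or the set of all rounds if $e$ leaves the root. A
\emph{change} of $e$ is a pair of rounds $(s-1,s)$ such that $e$ is
available in exactly one of them. Put into $Z_e$ every round of $Z$ in
which $e$ is available. For each change $(s-1,s)$, also add the last round
of $Z$ before $s$ and the first round of $Z$ at or after $s$, when they
exist. The first property is immediate.

Let $q$ be covered and $e\in P(x_q)$. By induction there is
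$z\in Z\cap W(q)$. If $e$ is available in $z$, then $z\in Z_e$. Otherwise
$e$ is available in another round of $W(q)$, and a change lies between that
round and $z$. The round added on the side of this change containing $z$
lies between the change and $z$, hence in $W(q)$.

For the third property, each activation causes at most two changes, over
all edges. So at most $4F$ rounds are added because of changes. A closed
edge is available only at a terminal activation, which accounts for at most
$F$ further pairs.
\end{proof}

\subsection{Safe payments and their children}
View the flips within a round as occurring one at a time. A node is
\emph{below} $e$ if it is the lower endpoint of $e$ or a descendant of that
endpoint. For $j\ge1$, a flip at $v$ is \emph{near} $(e,j)$ if, at that
moment, $e$ is closed, $v$ is below $e$, and the path from $e$ down to $v$
has at most $2^{j+1}$ closed edges, counting $e$. Put
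$\theta_j=\lceil2^{j-2}\rceil$.

For an edge $e$ and $0\le j\le J$, a round is a \emph{cut} for $(e,j)$ if
\begin{enumerate}
\item[(a)] the guide closes $e$ in that round; or
\item[(b)] the round is in $Z_e$, and $e$ is closed after the guide's step;
or
\item[(c)] $j\ge1$, and a flip in that round brings the total number of
flips near $(e,j)$ to a multiple of $\theta_j$.
\end{enumerate}
Partition the rounds into intervals, called the \emph{pieces} of $(e,j)$,
by starting a new interval at each cut.

Fix $j$ and sum over $e$. There are at most $F$ cuts of type (a) and $5F$
of type (b). A flip is near $(e,j)$ for at most $2^{j+1}$ edges $e$, so
there are at most $2^{j+1}F/\theta_j\le8F$ cuts of type (c). The total
number of pieces is therefore
\begin{equation}\label{eq:pieces}
 K\le(J+1)(14F+O(n)).
\end{equation}

Call a payment \emph{productive} if all its children are safe and their
amounts sum to its own amount.

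\begin{lemma}[Passing a charge downward]\label{lem:pass}
Let $p$ and a later $p'$ be level-$j$ payments to $e$ in the same piece of
$(e,j)$. Suppose a service buys $e$ between them, $p'$ is safe, and $p'$
comes from a covered slice. Then $p$ is productive.
\end{lemma}
\begin{proof}
Let the payments occur in rounds $t\le t'$. Let $q'$ be the slice paying
$p'$, and let $x$ be its key.

\emph{The slice $q'$ is already live at $p$.}
There is no cut in $(t,t']$. By (a), $e$ stays closed from $p$ to $p'$.
By (b) and the safety of $p'$,
\begin{equation}\label{eq:absent}
 Z_e\cap(t,d_{q'}]=\varnothing.
\end{equation}
Since $q'$ is covered, $Z_e$ meets $W(q')$. So $q'$ arrived by round $t$.
It is live just before $p'$, and hence at all moments from $p$ until then.
If $j=0$, then $e$ is the terminal edge of $x$, and the intervening service
would have served $q'$. Thus $j\ge1$.

\emph{Its path changes little.}
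Let $\varphi$ count the flips in rounds $(t,t']$ at nodes of $P(x)$ below
$e$. Only these flips change $\rho(e,x)$, each by one, and
$\rho(e,x)\le2^j$ at $p'$. Suppose $\varphi\ge\theta_j$. Just after each of
the last $\theta_j$ such flips we have
$\rho(e,x)\le2^j+\theta_j-1\le2^{j+1}$. All these flips are then near
$(e,j)$, which forces a cut of type (c) in $(t,t']$. Therefore
\begin{equation}\label{eq:drift}
 \varphi\le\theta_j-1<2^{j-2},\qquad\text{and}\qquad
 \rho(e,x)\le5\cdot2^{j-2}\ \text{ from $p$ to $p'$.}
\end{equation}

\emph{It always supplies a candidate.}
Suppose that, at some loop test of the \textsc{Invest} call started by $p$,
no candidate for $(e,j)$ contains $q'$. The first candidate condition holds
by \eqref{eq:drift}. Hence every closed edge of $P(x)$ strictly below $e$
with rank at most $2^{j-1}$ is full. Define a bottom segment $P'$ of $P(x)$
as follows. If at most $2^{j-1}$ closed edges of $P(x)$ lie strictly below
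$e$, take the whole path strictly below $e$. Otherwise start at the closed
edge of rank $2^{j-1}$. In both cases, all closed edges of $P'$ are full.

Consider the first service after $p$ that buys $e$. No service between $p$
and this one buys an edge of $P'$, since it would also buy $e$. Edges
closed by the guide become full. So all closed edges of $P'$ are still full
when this service begins. In the second case there are more than
$2^{j-1}-2^{j-2}=2^{j-2}$ of them, by \eqref{eq:drift}.

The batch of this service does not contain $x$, because $q'$ stays live.
Its final set $S$ contains $e$, and contains every closed edge above any of
its members. So the closed edges of $P(x)\setminus S$ are the lowest $s$
closed edges of $P(x)$, for some $1\le s\le5\cdot2^{j-2}$, and they lie
strictly below $e$. Either all of them lie in $P'$ and are full, or they
include more than $2^{j-2}$ full edges. In both cases at least one fifth
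are full. The loop in \textsc{Serve} could then not have stopped without
adding $x$, a contradiction.

\emph{The children are safe.}
The \textsc{Invest} call therefore has a candidate containing $q'$ at every
loop test, and spends its whole budget. Each child comes from a slice $q$
with $d_q\le d_{q'}$ and goes to an edge $g$ below $e$. Since
$Z_g\subseteq Z_e$, equation~\eqref{eq:absent} gives
$Z_g\cap(t,d_q]=\varnothing$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
Let $\Sigma$ be the total amount of safe payments, and $\Sigma^+$ the
amount of those that are also productive. Direct payments are safe and have
no parent. Every other payment has exactly one parent. Hence
\[
 \Sigma\ge\Pi_0+\Sigma^+.
\]
It remains to bound $\Sigma-\Sigma^+$. Payments from uncovered slices total
at most the weight of those slices, which is at most $G$.

Now fix a piece of $(e,j)$ and consider its safe level-$j$ payments to $e$
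from covered slices. If there are any, let $p'$ be the last. By
Lemma~\ref{lem:pass}, all those separated from $p'$ by a service buying $e$
are productive. The rest, including $p'$, enter an account of capacity one
that is not reset between them. They total at most one. Thus
$\Pi_0\le\Sigma-\Sigma^+\le G+K$, and \eqref{eq:pieces} completes the
proof.
\end{proof}

\subsection{From payments to total cost}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be the total amount of all payments. The children of a payment
sum to at most its amount and have smaller level. There are at most $J+1$
generations, so Lemma~\ref{lem:guide} and Proposition~\ref{prop:direct}
give
\begin{equation}\label{eq:total}
 \Pi\le(J+1)\Pi_0=O\big((\log\log n)^2(\OPT+n)\big).
\end{equation}

\emph{Delay.}
Every request is served by the expiry of its last slice. If a request is
still pending after one of its slices expires, that slice has paid out its
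whole balance. By \eqref{eq:slices},
\[
 D_A\le\Pi+\sum_kw_k\le\Pi+1.
\]

\emph{Bought edges.}
Let $E$ be the sum of $|S|$ over all services. Call a service \emph{forced}
if its first key has a closed edge that is not full. The triggering request
has then paid out its total weight $H$, and its path has only $H$ edges.
So the first keys of forced services contribute at most $\Pi$ to $E$. For
every other key in a batch, at least one fifth of the edges it adds to $S$
are full. Each of those accounts loses one unit, and accounts receive at
most $\Pi+F$ in total. Therefore
\[
 E\le\Pi+5(\Pi+F).
\]

\emph{Accesses.}
Each access buys a terminal edge, so $|Y|\le E$. Consider an alternation of
$Y$ at $v$. Either the guide flips at $v$ between its two accesses, or one
of them uses a child edge of $v$ that is closed at the time. At most $F$
alternations are of the first kind. Since batches are sorted, the accesses
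of one batch through a given edge are consecutive. They take part in at
most two alternations at that edge's upper endpoint. Hence
$\Alt(Y)\le F+2E$.

These bounds, Lemma~\ref{lem:guide}, and \eqref{eq:total} prove the first
claim. Fact~\ref{fact:tango} gives the second.
\end{proof}

\section{The reduction for per-key delay}\label{sec:proof-max}
\subsection{Range scans}
\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $T$ be the current tree of the given execution. We maintain another BST
on the same keys, called its \emph{layout}.

\emph{The layout.}
Partition $T$ into \emph{spines}, the maximal paths of left-child edges.
Write a spine from bottom to top as $z_1<\dots<z_s$, and let $A_i$ be the
right subtree of $z_i$. Its layout is rooted at a \emph{pivot} $z_b$. On
the left of the pivot is the \emph{lower arm} $z_1,\dots,z_{b-1}$, a chain
of right children starting at $z_1$. On the right is the \emph{upper arm}
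$z_s,\dots,z_{b+1}$, a chain of left children starting at $z_s$. Each $A_i$
is laid out recursively and attached where key order requires. It hangs
from $z_i$ or $z_{i+1}$, and from $z_i$ when $i>b$.

A spine of size $s_0$ is \emph{built} with $b=\lceil s_0/2\rceil$.
Initially all spines are freshly built. Spines will change only by
insertions and deletions at the top. We rebuild a spine in the operation in
which the number of such updates since it was built reaches $s_0/8$. Until
then, all updates concern the upper arm, and $s\le3b$. The size of a
rebuilt spine is at most nine times the number of these updates.

\emph{Simulating an operation on $Q$.}
Before and after the operation, $Q$ meets each spine in a top portion. The
left path of each subtree hanging from $Q$ is the bottom portion of one old
spine and one new spine. Identify these two spines, and regard the change
as deleting the old $Q$-nodes and inserting the new ones. Spines contained
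in $Q$ are discarded or freshly built. All other spines are unchanged.
There are at most $2|Q|$ updates.

Call a spine \emph{affected} if it meets $Q$ or contains the root of a
hanging subtree. Let $Q'$ consist of $Q$, the pivots of affected spines,
and all nodes of spines rebuilt in this operation. At most $|Q|+1$ subtrees
hang from $Q$, so the sizes $|Q'|$ sum to $O(\sum_i|Q_i|)$.

We check that $Q'$ is a top subtree of both the old and the new layout. An
affected spine either lies entirely in $Q'$, or meets it in the pivot and
an initial part of the upper arm. Every affected spine other than the root
spine starts at the right child of a node of $Q$. That node lies in an
upper arm or in a spine contained in $Q'$. In either case the affected
spine's pivot hangs from a node of $Q'$.

What hangs from $Q'$ consists of lower arms and untouched parts of upper
arms, with their attachments, and layouts of subtrees $A_i$ with
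$z_i\notin Q$. These are identical before and after. One operation on $Q'$
thus turns the old layout into the new one.

\emph{Adding the scanned set $I$.}
A subtree of $T$ hanging from $Q$ holds a maximal interval of keys outside
$Q$. Every interval of $I$ starts in $Q$, so $I$ meets this subtree in a
prefix of its keys. Such a prefix meets a spine in an initial segment
$z_1,\dots,z_k$. If it meets $A_i$, for a node $z_i$ of the hanging
subtree, it also contains $z_i$.

For each spine met in this way, with $k\ge1$, enlarge the touched set in
the old layout. If $k+1<b$, add the pivot and $z_1,\dots,z_{k+1}$.
Otherwise add the whole spine, whose size is at most $3b\le3(k+1)\le6k$.
The added nodes are connected to the pivot and include the attachment
points of $A_1,\dots,A_k$. The topmost spine of the hanging subtree is
affected, so its pivot is already in $Q'$. The enlarged set is therefore a
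top subtree. It contains $Q\cup I$ and has size at most $|Q'|+6|I|$, and we
perform the same rearrangement on it.
\end{proof}

\subsection{Exchanging keys and time}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
Fix a schedule $O$, and call $((i-1)\tau,i\tau]$ row $i$. Merge the
operations of $O$ within each row. By Fact~\ref{fact:geometry}, the
resulting set $X$ of touched (key, row) pairs is satisfied, and
$|X|\le C_O$.

For each episode of $O$, draw a vertical segment at its key through the
rows that the episode meets. Its last point belongs to $X$. An episode of
length $\ell$ meets at most $\lfloor\ell/\tau\rfloor+2$ rows. By
superadditivity and monotonicity, $\lfloor\ell/\tau\rfloor\le f(\ell)$.
There are at most $C_O$ episodes, so the segments contain at most
$D_O+2C_O$ points in total.

Reverse the order of the rows and exchange the two axes. The image of $X$
is satisfied, so it describes an execution whose keys are the former rows.
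Each segment becomes a key interval whose least key is touched in the
corresponding operation. Apply Lemma~\ref{lem:scan} and map the result
back. We obtain a satisfied set $X'$ that contains every segment and has
size $O(C_O+D_O)$.

Let $Y$ be the sequence produced by the periodic rule. Every arrival lies
in an episode of $O$, so row $i$ of $X'$ contains all keys accessed at time
$i\tau$. Realize $X'$ as an execution, and refine each operation to access
its keys in increasing order. Including the cost of reaching its initial
tree,
\[
 |Y|\le\OPTc(Y)\le n+4|X'|=O(C_O+D_O+n).
\]
The classical BST therefore pays $O(c(C_O+D_O+n))$. The periodic rule has
at most $|Y|$ episodes, each of length at most $\tau$, so its delay is at
most $|Y|$. This proves the first claim.

For the converse, simulate the given algorithm on a timed input built as
the classical sequence $Y$ is revealed. Release each entry one time unit
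after the previous entry is served. Copy the simulated operations until the
new request is served, which happens in finite time. The classical optimum
can be run at these release times with no delay. The copied operations thus
cost at most $c(\OPTc(Y)+n)$.
\end{proof}

\section{Bounds for hidden deadlines}\label{sec:proof-lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be large and $k=\lceil n/\log n\rceil$. The input has $r$
consecutive phases, each of length $k+1$. Measure time from the start of
the current phase. At time zero, release one request for every key. Draw
keys $y_1,\dots,y_k$ independently and uniformly, afresh in each phase. If
$x$ is drawn, its new request has deadline $\min\{i:y_i=x\}$. All other
requests share one deadline after the last phase.

\emph{Offline cost.}
The comparator builds a balanced tree once. At the start of each phase it
touches the root paths of $y_1,\dots,y_k$. Fewer than $2k$ of these nodes
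lie in the first $\lceil\log k\rceil$ levels. At most $k$ lie in each of
the $O(\log\log n)$ remaining levels. One final operation serves all other
requests. Hence, for every outcome,
\begin{equation}\label{eq:offline}
 \OPT\le2n+O\!\left(rn\,\frac{\log\log n}{\log n}\right).
\end{equation}

\emph{Online cost.}
Fix a phase. Let $\mathcal E_i$ be the event that the algorithm touches
fewer than $n/2$ distinct keys in this phase before time $i$. Its history
before time $i$ is independent of $y_i$. Give the root depth one. Any BST
has fewer than $n/4$ keys of depth at most $\log n-2$. So, given any
history in $\mathcal E_i$, with probability at least $1/4$ the key $y_i$ is
untouched in this phase and deeper than $\log n-2$.

Such a key was not drawn earlier in the phase, since all earlier deadlines
were met. Its request is pending and has deadline $i$. The operations at
time $i$ merge into one top subtree containing $y_i$, so they cost more
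than $\log n-2$.

The event $\mathcal E_k$ implies every $\mathcal E_i$. If
$\Pr[\mathcal E_k]\ge1/2$, the phase has expected cost at least
$k(\log n-2)/8$. Otherwise the algorithm touches at least $n/2$ keys with
probability above $1/2$. In both cases the phase costs $\Omega(n)$ in
expectation.

The expected total is $\Omega(rn)$, and some fixed input attains this
expectation over the algorithm's random choices. Compare with
\eqref{eq:offline} and let $r$ grow to absorb the additive terms.

\emph{Upper bound.}
Keep a balanced tree, and access a key when one of its pending requests
reaches its deadline. The requests that trigger successive accesses to one
key have disjoint arrival-to-deadline intervals. The comparator touches
that key in each interval. So there are at most $\OPT$ accesses, each of
cost $O(\log n)$.
\end{proof}

\section*{Disclosure of AI Authorship}
This paper, including its proofs, was produced by an AI system. The
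arguments have not been machine-checked or refereed.

\end{document}
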